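# Optimal-Ratio Sliding Window Algorithms to Maximize Known Submodular Objectives

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A streaming algorithm for a maximization problem must select a good solution while remembering little of its input. In the *sliding window* model the solution may use only the $w$ latest items, and this has come at a price. For a monotone submodular function under a cardinality constraint $k$, the optimal insertion-only ratio is $1/2$. Published sliding window algorithms reach $1/3-\epsilon$ in small space, and $1/2-\epsilon$ in space about $\sqrt w$.

We show that this price can be avoided when the objective is known on the whole ground set of $n$ items and running time is unrestricted. We give a reduction that preserves, up to a factor $1-\epsilon$, the ratio of any deterministic insertion-only algorithm that accepts few items and ignores the rest. For every non-negative submodular function and fixed $\epsilon$, it gives ratio $1/2-\epsilon$ in space $2^{O(\sqrt{\log n\log 2k})}\log\Delta$, where $\Delta$ is the spread of the values.

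We also prove matching lower bounds. For large constant $k$, sufficiently small constant $\epsilon$, $w=n^{\Theta(1)}$ and polynomial $\Delta$, the worst-case space needed for ratio $1/2-\epsilon$ is $2^{\Theta(\sqrt{\log n})}$. The data structure behind the reduction also has the optimal dependence on the number $K$ of accepted items, for $K$ between $\log^2 n$ and a small power of $n$.

## 1 INTRODUCTION

Choosing a few valuable items from a long stream is a basic task in data analysis. When only recent data is relevant, the standard model is the sliding window of Datar et al. [9], in which an item expires $w$ steps after it arrives. A central question is how much harder expiration makes a problem.

**Sliding Window Frameworks.** Exponential histograms [9] and smooth histograms [5] convert insertion-only algorithms with almost no loss, but they are designed for functions that can be approximated very well. Borassi et al. [3] gave a framework for maximization problems that admit only constant-factor approximations. It turns ratio $\alpha$ into $\alpha^2/2-\epsilon$ for subadditive objectives. It also achieves $1/3-\epsilon$ for monotone submodular functions under a cardinality constraint, where the insertion-only optimum is $1/2$ [2, 13]. They asked for tighter ratios, and for techniques that give both upper and lower bounds.

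The loss arises as follows. An algorithm can afford to start only a few runs of the insertion-only algorithm, and the window usually begins between two of them. The earlier run holds expired items. The later run has missed part of the window. The analysis then pays separately for the missed part.

**Our Results.** We show that this payment is unnecessary if the objective is *known*, meaning that the algorithm can evaluate it on any subset of a ground set of $n$ items. The algorithm does not know which items will arrive or when, and it must output items of the window.

Our primitive is a *filter*: a deterministic insertion-only algorithm that accepts at most $K$ items and is unchanged by the others. Threshold greedy is the standard example. We prove three results.

1. **A lossless reduction.** For any filter, we maintain a list of its states, built from unexpired items, such that each item of the window is accounted for by all but a $1/q$ fraction of the list. The space is $2^{O(\sqrt{q\log n\log 2K})}$ (Theorem 3.8). This preserves the filter's ratio up to a factor $1-\epsilon$. It suffices to take $q=O(1/\epsilon)$ for submodular or fractionally subadditive objectives under downward closed constraints, and $q=k+1$ for any problem whose solutions have at most $k$ items (Theorem 4.1).

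2. **The optimal ratio for submodular maximization.** Every known non-negative submodular function, monotone or not, admits ratio $1/2-\epsilon$ under a cardinality constraint $k$ (Theorem 4.3). For fixed $\epsilon$, polynomial spread and $k=n^{o(1)}$, the space is $n^{o(1)}$ words. Exceeding $1/2$ by a constant takes polynomial space for large constant $k$, even without expiration (Corollary 5.3). So for known objectives and subpolynomial space, the two models have the same threshold.

3. **Tight lower bounds.** There is an absolute $\epsilon_0>0$ such that, for large constant $k$, ratio $1/2-\epsilon_0$ needs $2^{\Omega(\min\{\log w,\sqrt{\log n}\})}$ bits for some known monotone submodular function (Theorem 5.6). In polylogarithmic space, sliding windows are therefore strictly harder than insertion-only streams. The $\log K$ in the exponent of Theorem 3.8 is also necessary, for $K$ between $\log^2n$ and a small power of $n$ (Theorem 5.7).

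These are results about space. Our algorithms are not polynomial-time, and they evaluate the objective on items that may never arrive. The algorithms of [3, 10] are efficient and evaluate it only on stored items. Our constant $\epsilon_0$ is tiny, and we have not optimized it.

| Problem | Previous ratio and space | Ratio here | Space here |
|---|---|---|---|
| Monotone submodular | $1/3-\epsilon$ in $O(k\log w)$ [3]; $1/2-\epsilon$ in $\tilde O(k^2\sqrt w)$ [10] | $1/2-\epsilon$ | $2^{O(\sqrt{\log n\log 2k})}$ |
| Non-negative submodular | at most $1/4$ from [1] through [3, 6] | $1/2-\epsilon$ | $2^{O(\sqrt{\log n\log 2k})}$ |
| Remote-edge diversity | at most $1/5-\epsilon$ in $O(k\log^2w)$ [3] | $1/2-\epsilon$ | $2^{O(\sqrt{k\log k\log n})}$ |
| Lower bound, monotone submodular, large constant $k$ | – | $1/2-\epsilon_0$ | $2^{\Omega(\sqrt{\log n})}$ |

*Table 1: Results under a cardinality constraint $k$, for fixed $\epsilon$, $w=n^{\Theta(1)}$ and polynomial spread. The new bounds are for known objectives and unrestricted time.*

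**Roadmap.** Section 2 discusses earlier work. Section 3 presents the data structure, Section 4 its applications, and Section 5 the lower bounds.

## 2 RELATED WORK

**General reductions.** Besides [3], Chen et al. [6] and Krauthgamer and Reitblat [17] give reductions for submodular and subadditive functions. Both lose a factor of at least two. Braverman et al. [4] and Woodruff et al. [18] derive sliding window algorithms from *online coresets*, which resemble our filters. Their method composes logarithmically many summaries, so each must be nearly exact. Our filters need only give a constant-factor approximation.

**Access to the objective.** Streaming lower bounds often restrict the oracle to stored items [8, 14, 16]. Others, such as the matroid bound of Hajiaghayi et al. [15], hold even when the objective is known in advance. We use the second model. Our lower bounds allow any encoding of the memory.

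### 2.1 Specific Problems and Techniques

**Submodular maximization.** In insertion-only streams, ratio $1/2-\epsilon$ is due to Badanidiyuru et al. [2] for monotone functions and to Alaluf et al. [1] in general. Feldman et al. [13] proved it optimal. Lemma 4.2 restates the algorithm of [1], and Lemma 5.2 adapts the hard function of [13]. For sliding windows, Epasto et al. [10] obtained $1/3-\epsilon$, as well as the $\sqrt w$-space result in Table 1.

**Metric problems.** Cohen-Addad et al. [8] give ratio $1/3-\epsilon$ for the diameter, and a polynomial lower bound above $1/3$ in the distance-oracle model. Giliberti et al. [14] give tight bounds for $k$-center in that model. Epasto et al. [11] treat diversity in Euclidean space.

**Borrowed ideas.** Running a greedy rule backward over stored items and then forward over new ones comes from [10]. It is used in [14] to prune checkpoints, through the fact that a backward scan has few distinct prefixes. We also use iterative reweighting in the style of Clarkson [7] and the recurrence of Erdős and Szekeres [12]. Our hard streams follow [8, 14] in starting the window at a random phase that hides a special item.

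## 3 A GENERAL APPROACH BASED ON FILTERS

Let $V$ be a ground set of $n\ge2$ items. The stream is a sequence $x_1,x_2,\dots$ of items, with repetitions allowed, and $W$ is the set of items among the last $w$ arrivals. A word holds $O(\log(nw))$ bits or one value of the objective. We may assume that timestamps are at most $2w$, by starting a fresh copy of the algorithm every $w$ steps and retiring it after $2w$ steps. Logarithms are in base two.

**Definition 3.1 (Filter).** *A filter of length $K$ is a nonempty prefix-closed set $\Sigma$ of sequences of at most $K$ distinct items, called states. A run starts from the empty sequence. On item $x$ it moves from $S$ to $Sx$ if $Sx\in\Sigma$, and otherwise stays at $S$. The span $\operatorname{sp}(S)$ is the set of items $x$ such that $S'x\notin\Sigma$ for some prefix $S'$ of $S$, possibly $S$ itself.*

We assume that $1\le K\le n$ and that membership in $\Sigma$ can be tested in $\operatorname{poly}(K)$ words. Note that $|\Sigma|\le2n^K$ and that every state spans its own items. To *feed* $x$ to $S$ means to replace $S$ by $Sx$ if $x\notin\operatorname{sp}(S)$, and otherwise to do nothing. The result is a state that spans $\operatorname{sp}(S)\cup\{x\}$.

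**Definition 3.2 (Cover).** *For an integer $q\ge2$, a $q$-cover of $W$ is a nonempty list of states, all made of items of $W$, such that each item of $W$ lies outside the span of at most a $1/q$ fraction of them.*

To maintain a cover we keep a few checkpoints. Each one predicts the states that will be built later, and stores enough arrivals that the predicted states rarely miss a discarded item. If later states behave as predicted, they form a cover, and intermediate checkpoints can be deleted. Otherwise they lie in a small set, a *trap*, to which later predictions give more weight. Since $\Sigma$ is finite, traps cannot be nested too deeply.

### 3.1 The algorithm

Let $d\ge1$ be an integer, to be chosen later, and set
$$m=\lceil n^{1/d}\rceil,\qquad D=q(d+2),\qquad r=(K+1)(Kd+3),$$
$$N=\binom{r+D}{D},\qquad P=2N+1,\qquad \delta=(2mPD)^{-2}.$$

**Panels.** For $R\subseteq V$ and $x\in V$, let
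$$E(R,x)=\{S\in\Sigma: R\subseteq\operatorname{sp}(S),\ x\notin\operatorname{sp}(S)\}.$$
A *panel* for a distribution $\mu$ on $\Sigma$ is a multiset $F$ of states, viewed as a uniform distribution, such that
$$\mu(E(R,x))\le F(E(R,x))+\delta\qquad\text{for all $x$ and all }|R|\le1/\delta .$$
There are at most $(n+1)^{1/\delta+1}$ pairs $(R,x)$. By Hoeffding's inequality and a union bound, a panel of size $O(\delta^{-3}\log n)$ exists.

**Checkpoints.** Checkpoint $i$ is created at the end of step $i$. It stores a panel $F_i$ for a distribution $\mu_i$, a *sample* $R_i$ of later arrivals with their times, and a state $G_i$. Both $R_i$ and $G_i$ start empty. The *light* items for a set $R$ are
$$\Lambda_i(R)=\{x\in V: F_i(E(R,x))\le\delta\}.$$
This set contains $R$ and grows with $R$.

**Trials.** Each pair of checkpoints $i<j$ has a *trial*. It recruits states $S_1,S_2,\dots$ at times $b_1<b_2<\cdots$, and is *complete* once it has $D$ recruits. Put $b_0=j$. Let $R^g$ be the part of $R_i$ that arrived by time $b_g$, and define
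$$\Lambda^g=\Lambda_i(R^g),\qquad c_g(x)=\bigl|\{1\le a\le g: x\in\Lambda^{a-1}\setminus\operatorname{sp}(S_a)\}\bigr|.$$
A state $S$ *passes test $g$* if
$$\sum_{x\in\Lambda^g\setminus\operatorname{sp}(S)}m^{c_g(x)}\le\frac n{mD}.\tag{1}$$
The trial stores each recruit unchanged. It also stores a *running copy* of each recruit, which is fed all subsequent arrivals.

**Traps.** For $g<D$, *trap $g$* of the trial is the set of states that span $R^g$ and fail test $g$. Its *owner* is $i$, and it is *born* at time $b_g>i$. It never changes, and it exists until its trial is deleted.

A *chain* is a sequence of traps in which each is born no later than the owner of the next. Every subsequence of a chain is a chain. The *height* $\operatorname{ht}_t(S)$ is the largest length of a chain of traps that exist at the end of step $t$ and all contain $S$. Define
$$Z_t=\sum_{S\in\Sigma}m^{\operatorname{ht}_t(S)},\qquad \mu_t(S)=m^{\operatorname{ht}_t(S)}/Z_t .$$

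**Algorithm 1.** At time $0$, perform only Step 4. When $x_t$ arrives, do the following.

1. Feed $x_t$ to every $G_i$ and every running copy. For each checkpoint $i$, add $x_t$ to $R_i$ if $x_t\notin\Lambda_i(R_i)$.
2. Feed the arrivals in $\bigcup_iR_i$ to the empty state, newest first. Let $Y_j$ be the state reached after those with time at least $j$. Each incomplete trial $(i,j)$ with $g$ recruits takes $Y_j$ as its next recruit if $Y_j$ passes test $g$.
3. While some complete trial $(i,j)$ has checkpoints strictly between $i$ and $j$, delete those checkpoints and all trials involving them.
4. Create checkpoint $t$ and open the trial $(i,t)$ for every remaining checkpoint $i<t$. Then choose a panel $F_t$ for $\mu_t$.

To answer for the window $x_s,\dots,x_t$, find consecutive checkpoints $i<s\le j$. If the trial $(i,j)$ is complete, return its running copies. Otherwise return $G_i$.

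### 3.2 Analysis

**Lemma 3.3.** *The following hold at all times.*

*(i) $|R_i|\le1/\delta$, and every item that arrived after time $i$ is in $\Lambda_i(R_i)$.*

*(ii) In every trial, $\sum_{x\in V}m^{c_g(x)}\le2n$ for every $g$.*

*(iii) Every trap $A$ with owner $i$ has $\mu_i(A)\le4mD\delta$.*

*Proof.* (i) When $x$ is added to the current sample $R$, the set $E(R,x)$ has $F_i$-measure more than $\delta$. These sets are disjoint, because the states in all later ones span $x$. This bounds $|R_i|$. Each arrival is light after Step 1 and stays light.

(ii) The sum starts at $n$. By (1), each of the at most $D$ recruits increases it by at most $n/D$.

(iii) Let $A$ be trap $g$. For $x\in\Lambda^g$, the panel property gives $\mu_i(E(R^g,x))\le2\delta$. By (ii), the quantity $\sum_{x\in\Lambda^g}m^{c_g(x)}\mathbf 1[S\in E(R^g,x)]$ has expectation at most $4n\delta$ under $\mu_i$. It exceeds $n/(mD)$ on $A$, so Markov's inequality applies. □

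**Lemma 3.4.** *Algorithm 1 returns a $q$-cover.*

*Proof.* Checkpoints $0$ and $t$ are present. By induction on time, consecutive checkpoints $i<j$ either have a complete trial or satisfy $j=i+1$. If the trial is incomplete, then $s=i+1$, and $G_i$ has been fed exactly the window.

Suppose the trial is complete. Its running copies use only arrivals with time at least $j\ge s$. Fix an arrival $x_u$ with $u\ge s$, and consider copy $g$.

- If $b_g<u$, the copy was fed $x_u$ and spans it.
- If $b_{g-1}\ge u$, then $x_u\in\Lambda^{g-1}$ by Lemma 3.3(i). If the copy misses $x_u$, so does $S_g$, and $g$ is counted in $c_D(x_u)$.

At most one index $g$ falls under neither case. Lemma 3.3(ii) gives $c_D(x_u)\le\log_m(2n)\le d+1$. So at most $d+2=D/q$ copies miss $x_u$. □

It remains to bound the number of checkpoints. We first show that chains are short.

**Lemma 3.5.** *Suppose that at most $P$ checkpoints exist at the end of step $t$, and that $Z_i\le2|\Sigma|$ for all $i<t$. Then $Z_t\le2|\Sigma|$, and every state has $\operatorname{ht}_t(S)\le Kd+2$.*

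*Proof.* Let $S$ have positive height. Take a longest chain containing $S$, and let $A$ be its last trap, with owner $i(A)$. The other traps were born by time $i(A)$, so they existed at the end of that step. Thus $\operatorname{ht}_t(S)\le\operatorname{ht}_{i(A)}(S)+1$. There are at most $P^2D/2$ traps, so by Lemma 3.3(iii),
$$Z_t\le|\Sigma|+\sum_A mZ_{i(A)}\,\mu_{i(A)}(A)\le|\Sigma|\,(1+4m^2P^2D^2\delta)=2|\Sigma| .$$
Finally, $m^{\operatorname{ht}_t(S)}\le Z_t\le4n^K\le m^{Kd+2}$. □

The next lemma extracts a long chain from many incomplete trials.

**Lemma 3.6.** *Let $r\ge0$ and $D\ge1$ be any integers, and let $I$ be an interval of at least $\binom{r+D}{r}$ integers. Suppose each member of $I$ marks fewer than $D$ larger members. Then there are $a_1<\dots<a_{r+1}$ in $I$ such that, for each $e\le r$, $a_e$ marks nothing in $[a_{e+1},a_{r+1}]$.*

*Proof.* The cases $r=0$ and $D=1$ are immediate. Otherwise split $I$ into a left interval of size $\binom{r+D-1}{r}$ and a right interval of size at least $\binom{r+D-1}{r-1}$. If some left member marks nothing on the right, take it as $a_1$ and apply induction with $(r-1,D)$ on the right. If not, every left member marks fewer than $D-1$ left members, and we apply induction with $(r,D-1)$ on the left. □

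**Lemma 3.7.** *At the end of every step there are at most $P$ checkpoints.*

*Proof.* We use induction on $t$, so the conclusions of Lemma 3.5 hold at all earlier times. Suppose that at least $2N+1$ checkpoints survive Step 3 at time $t$. Let $t_0<\dots<t_N<t$ be the first, third, fifth, and so on. Each trial $T_a=(t_{a-1},t_a)$ has a checkpoint strictly inside, so it is incomplete.

Say that $a$ marks $b>a$ if $T_a$ recruited during $(t_{b-1},t_b]$. Take $a_1<\dots<a_{r+1}$ from Lemma 3.6, and put $u=t_{a_{r+1}}$.

For $e\le r$, the trial $T_{a_e}$ was open by time $t_{a_{e+1}-1}<u$ and did not recruit during $(t_{a_{e+1}-1},u]$. So its candidate failed at step $u$. The trap $A_e$ of the failed test was born by time $t_{a_{e+1}-1}$, which is the owner of the traps of $T_{a_{e+1}}$. Hence $A_1,\dots,A_r$ is a chain. It exists at the end of step $u$, since its trials still exist at time $t$.

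Now consider the backward scan of step $u$, and write $T_{a_e}=(i,j)$. The state $Y_{i+1}$ spans $R_i$. If the scan appended no arrival with time strictly between $i$ and $j$, then $Y_j=Y_{i+1}$. In that case $Y_j$ spans the sample and fails the test, so $Y_j\in A_e$.

The scan appends at most $K$ arrivals, so this conclusion holds for at least $r-K=(K+1)(Kd+2)+1$ values of $e$. The scan visits at most $K+1$ states. One of them therefore lies in $Kd+3$ traps of the chain, contradicting Lemma 3.5 at time $u$.

So at most $2N$ checkpoints survive Step 3, and Step 4 adds one. □

**Theorem 3.8 (Sliding window covers).** *For every filter of length $K$ on $n$ items and every integer $q\ge2$, a deterministic algorithm maintains a $q$-cover of the window in $2^{O(\sqrt{q\log n\log 2K})}$ words, including work space.*

*Proof.* Put $\phi=q\log2K$. If $\phi\ge\log n$, store the last arrival time of each item, and answer by feeding $W$ to the empty state.

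Otherwise run Algorithm 1 with $d=\lceil\sqrt{\log n/\phi}\,\rceil$. Since $r\le(K+1)^2D$, we have $\log N=O(D\log2K)=O(\phi d)$. Thus $P$, $m$, $D$, $K$ and $\log n$ are all $2^{O(\sqrt{\phi\log n})}$.

By Lemmas 3.3 and 3.7, the panels, samples and stored states have total size polynomial in these quantities. Light sets, tests and traps are not stored. Membership in them is recomputed from the stored data, by enumerating $V$ where needed. A height is the length of a longest path among at most $P^2D$ traps. Probabilities under $\mu_t$ are computed by enumerating $\Sigma$, and a panel is found by exhaustive search. All of this uses polynomial space in the same quantities. Correctness is Lemma 3.4. □

**Remark 3.9.** The panels can instead be sampled from $\mu_t$. An update then takes $n^{O(K)}$ operations and membership tests. Lemma 3.4 holds for arbitrary panels, so randomness affects only the space bound.

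## 4 APPLICATIONS

A maximization problem consists of an objective $f:2^V\to\mathbb R_{\ge0}$ and a family $\mathcal I\ni\emptyset$ of feasible sets, each of size at most $k$. Let $\operatorname{OPT}(X)$ be the largest value of a feasible subset of $X$. We assume that the nonzero values of feasible sets lie in a known interval $[\lambda_0,\Delta\lambda_0]$ with $\Delta\ge2$. We write $f(x\mid S)=f(S\cup\{x\})-f(S)$, and take $0<\epsilon\le1/2$.

### 4.1 General and Fractionally Subadditive Objectives

A filter is *$(\alpha,\lambda)$-good* if its run on any stream with optimum at least $\lambda$ ends in a state with optimum at least $\alpha\lambda$. For such a filter, every state $S$ satisfies
$$\operatorname{OPT}(\operatorname{sp}(S))\ge\lambda\quad\Longrightarrow\quad\operatorname{OPT}(S)\ge\alpha\lambda .\tag{2}$$
To see this, list the items of $S$ in order, and insert each other item of $\operatorname{sp}(S)$ just after a prefix that rejects it. The run on this stream ends in $S$.

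Recall that $f$ is *fractionally subadditive* if it is a maximum of non-negative additive functions.

**Theorem 4.1 (Lossless reduction).** *Suppose that a known problem has an $(\alpha,\lambda)$-good filter of length $K$ for every $\lambda>0$. Then it has a deterministic sliding window algorithm with ratio $(1-\epsilon)\alpha$ and space*

*(i) $2^{O(\sqrt{k\log n\log2K})}\,\epsilon^{-1}\log\Delta$ in general;*

*(ii) $2^{O(\sqrt{\epsilon^{-1}\log n\log2K})}\log\Delta$ if $\mathcal I$ is downward closed and $f$ is submodular or fractionally subadditive.*

*Proof.* Maintain a $q$-cover for each $\lambda=(\lambda_0/2)(1+\epsilon/2)^i$, $i\ge0$, up to $\Delta\lambda_0$. Output the best feasible subset of any state in any cover. Let $O$ be optimal for $W$, and assume $f(O)>0$.

For (i), take $q=k+1$. By a union bound, every cover has a state that spans all of $O$. Apply (2) with the largest guess $\lambda\le f(O)$.

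For (ii), take $q=\lceil2/\epsilon\rceil$. There are weights $p_o\ge0$ with total at most $f(O)$ such that
$$f(T)\ge f(O)-\sum_{o\in O\setminus T}p_o\qquad\text{for all }T\subseteq O .$$
If $f$ is fractionally subadditive, use the additive function that attains $f(O)$. If $f$ is submodular, order $O$ and let $p_o$ be the marginal value of $o$ given its predecessors. The inequality then follows from submodularity, and $p_o\ge f(o\mid O\setminus\{o\})\ge0$ by optimality.

Averaging over any cover gives a state $S$ with $f(O\cap\operatorname{sp}(S))\ge(1-\epsilon/2)f(O)$, and this subset of $O$ is feasible. Apply (2) with the largest guess $\lambda\le(1-\epsilon/2)f(O)$, which is at least $(1-\epsilon)f(O)$. The factor $1/\epsilon$ in the number of guesses is absorbed by the exponent. □

### 4.2 Submodular Maximization

The following filter is the algorithm of Alaluf et al. [1]. We include its analysis for completeness.

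**Lemma 4.2.** *For non-negative submodular $f$, a cardinality constraint $k$ and an integer $p\ge2$, there is a $(1/2-1/p,\lambda)$-good filter of length at most $pk$.*

*Proof.* Put $\tau=\lambda/(2k)$ and keep disjoint sets $S_1,\dots,S_p$. An item not yet accepted joins the first set to which it adds at least $\tau$, and is rejected if there is none. Once a set has $k$ items, everything is rejected. By submodularity, $f(T)\ge\tau|T|$ for every $T\subseteq S_i$. So we may assume that no set reaches size $k$.

Let $O$ be a feasible subset of the stream with $f(O)\ge\lambda$. Let $O_1$ be its accepted items and $O_2$ the rest. Submodularity and non-negativity give $\sum_i\bigl(f(O\cup S_i)-f(O)\bigr)\ge-f(O)$. Hence some $S=S_i$ has $f(O\cup S)\ge(1-1/p)\lambda$. Every item of $O_2$ adds less than $\tau$ to $S$.

If $|S|\le|O_2|$, then $S\cup O_1$ is feasible and has value at least $(1-1/p)\lambda-k\tau$, as required. Otherwise take $A\subseteq S$ with $|A|=|O_2|$. The intersection of $A\cup O_1$ and $S\cup O_2$ lies between $A$ and $S$, so
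$$f(A\cup O_1)+f(S)+\tau|O_2|\ \ge\ f(A\cup O_1)+f(S\cup O_2)\ \ge\ f(O\cup S)+\tau|O_2| .$$
One of the feasible sets $A\cup O_1$ and $S$ thus has value at least $(1-1/p)\lambda/2$. □

Taking $p=\lceil2/\epsilon\rceil$ and applying Theorem 4.1(ii) gives our main upper bound.

**Theorem 4.3.** *For every known non-negative submodular function on $n$ items and every cardinality constraint $k$, there is a deterministic sliding window algorithm with ratio $1/2-\epsilon$ that uses $2^{O(\sqrt{\epsilon^{-1}\log n\,\log(k/\epsilon)})}\log\Delta$ words.*

### 4.3 Diversity Maximization

The remote-edge problem asks for $k\ge2$ points of a metric space whose smallest pairwise distance is as large as possible. Smaller sets have value zero.

**Corollary 4.4.** *In a known $n$-point metric, remote-edge has a deterministic sliding window algorithm with ratio $1/2-\epsilon$ and space $2^{O(\sqrt{k\log k\log n})}\epsilon^{-1}\log\Delta$.*

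*Proof.* Accept a point if fewer than $k$ have been accepted and it is at distance at least $\lambda/2$ from all of them. Suppose the run ends with fewer than $k$ points. Then among any $k$ points of the stream, two are at distance less than $\lambda/2$ from the same accepted point, so the optimum is below $\lambda$. The filter is therefore $(1/2,\lambda)$-good, and Theorem 4.1(i) applies. □

## 5 LOWER BOUNDS

In this section an algorithm keeps $s\ge1$ bits between arrivals. It has free access to the objective, the time and its random bits. At each fixed time, its answer must be correct with probability at least $2/3$.

Each construction has an integer parameter $L$ and a set of *base items*. Every base item has a *name*, and names do not repeat within a hard stream. The ground set contains $T=2kL^2$ copies of each base item, distinguished by a *tag* in $[T]$, and enough *null* items to bring its size to $n$. The objective depends only on which base items are represented, so adding copies and null items preserves monotonicity and submodularity.

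Every name receives an independent uniform tag, and the stream presents that copy. An output *hits* a name if it contains an item with that name and that tag.

**Lemma 5.1.** *Let $G_1,\dots,G_{L'}$ be disjoint sets of names, with $L'\le L$. Let $Y$ be an $s$-bit function of the tags, and let $J$ be uniform in $[L']$ and independent of them. A set of at most $k$ items determined by $(Y,J)$ hits a name in $G_J$ with probability at most $s/L'$.*

*Proof.* Fix a value $y$. The events that the output for $(y,j)$ hits $G_j$ are independent over $j$, and each has probability at most $k/T$. At least $s$ of them occur with probability at most $(Lk/T)^s=(2L)^{-s}$. By a union bound over $y$, except with probability $1/L$, at most $s-1$ values of $j$ succeed for the actual $Y$. □

### 5.1 The Insertion-Only Barrier

We need a version of the hard instance of [13] in which one function serves all streams. A *decoy* for $\pi\in[L]^p$ is a string $\pi_1\cdots\pi_{i-1}c$ with $i\le p$ and $c\ne\pi_i$.

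**Lemma 5.2.** *There is a monotone submodular function $z$ on sets of nonempty strings over $[L]$ of length at most $p$, with $z(\emptyset)=0$ and $z\le1$, such that for every $\pi\in[L]^p$:*

*(i) the set of the $p$ prefixes of $\pi$ has value at least $1-\eta_p$;*

*(ii) every set $S$ of decoys for $\pi$ has $z(S)\le\frac14+\frac{|S|}{4p}+\eta_p$.*

*Here $\eta_p$ depends only on $p$ and tends to zero as $p\to\infty$.*

*Proof.* Let $A_i=\sqrt{1-i/(p+1)}$. Mark each string of length $i$ independently with probability $1-A_i/A_{i-1}$. Call a string *first* if it is marked and no proper prefix is. Let $z(S)$ be the probability that $S$ contains a first string. This is a coverage function, and the prefixes of $\pi$ have value $1-A_p$, which proves (i).

Let $S$ contain $s_i$ decoys of length $i$, and put $\beta_i=\ln(A_{i-1}/A_i)$. The prefix of length $j$ is first with probability $A_{j-1}-A_j$. On that event, a decoy is first exactly when it is marked and has length at most $j$. Using $e^x\ge1+x$,
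$$1-z(S)\ge\sum_j(A_{j-1}-A_j)A_j\exp\Bigl(\sum_{i\le j}\beta_i(1-s_i)\Bigr)\ge B_1+\sum_i\beta_iB_i(1-s_i),$$
where $B_i=\sum_{j\ge i}(A_{j-1}-A_j)A_j$. With $u=p+1-i$,
$$\beta_i=\tfrac12\ln\bigl(1+\tfrac1u\bigr)\le\frac1{2u},\qquad (p+1)B_i=\sum_{v=1}^u\frac{\sqrt v}{\sqrt{v+1}+\sqrt v}\le\frac u2 .$$
So $\beta_iB_i\le1/(4p)$. In both inequalities the ratio of the two sides tends to one as $u\to\infty$. Hence $B_1\to1/2$ and $\sum_i\beta_iB_i\to1/4$, which proves (ii). □

The *path stream* chooses $\pi$ uniformly. In round $i=1,\dots,p$ it presents the $L$ strings $\pi_1\cdots\pi_{i-1}c$, with names $(i,c)$. Apply Lemma 5.1 to the memory after round $i$, with $J=\pi_i$, fixing all randomness except $\pi_i$ and the tags of that round. Summing over $i$, the output contains a presented prefix of $\pi$ with probability at most $ps/L$.

**Corollary 5.3.** *For every $\gamma>0$, every sufficiently large constant $k$ and all large $n$, some known monotone submodular function requires $n^{\Omega(1/k)}$ bits for ratio $1/2+\gamma$, even if no item expires.*

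*Proof.* Use the path stream with $p=k$. It needs at most $4kL^{k+2}$ items, so we can take $L=n^{\Omega(1/k)}$. If $s\le L/(2k)$, then with probability at least $1/2$ the output contains no presented prefix. A valid output then has value at most $1/2+\eta_k$, while the optimum is at least $1-\eta_k$. □

### 5.2 A Stream That Hides the Start of the Window

Let $\mathcal B$ be a set of $L$ binary strings of equal length, called *blocks*, with $L$ even. Order them lexicographically. A string $v$ is *open* for a block $\ell$ if $v0$ is a prefix of $\ell$, and *closed* for $\ell$ if $v1$ is. The longest common prefix of two blocks is open for the earlier one and closed for the later one. A string that is open for $\ell$ is closed only for blocks after $\ell$.

The *tree stream* is drawn as follows.

- Each prefix $v$ of a block receives an independent uniform *seed* $\sigma(v)\in[M]$.
- Each block has $L$ *slots*. A slot has an independent uniform *guess* in $[M]$ for each open prefix of its block.
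- The blocks are split into $L/2$ consecutive pairs, and one pair $J$ is chosen uniformly. In each of its two blocks, the guesses of one uniformly chosen slot are overwritten by the corresponding seeds. These two slots are the *keys*.
- The slots are presented block by block. The base items of a slot have fixed names. They are a fixed function of the slot, its guesses, and the seeds of the closed prefixes of its block.
- A *tail* follows. It may depend on $J$, the positions of the keys, the seeds and fresh randomness.
- Null items follow until the window begins at the first item of pair $J$. We query at that time.

We require $w$ to be at least the number of non-null arrivals.

**Lemma 5.4.** *An $s$-bit algorithm that outputs at most $k$ items hits a name in pair $J$ with probability at most $2s/L+2\sqrt{s/L}$, even if it is told $J$ at the end.*

*Proof.* We undo the overwriting, first in the earlier block of the pair and then in the later one. The tail is generated by the same rule throughout.

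Let $\ell$ be the block under consideration. Let $c$ be its chosen slot, and $\kappa$ the vector of seeds of its open prefixes. Let $U_1,\dots,U_L$ be the guess vectors presented in $\ell$. Fix all other randomness, including $J$ and the tags.

No earlier block is overwritten, so the stream before $\ell$ is now fixed. In both experiments the $U_i$ are independent and uniform, and they are independent of $c$. The memory $Y$ after block $\ell$ is a function of them. With overwriting, $\kappa=U_c$. Without it, $\kappa$ is an independent uniform vector. Whether the output hits pair $J$ is a function of $(Y,c,\kappa)$.

By independence, $\sum_iI(Y;U_i)\le s$. Pinsker's and Jensen's inequalities bound the total variation distance between the two laws of $(Y,c,\kappa)$ by $\sqrt{s/L}$.

After both changes, the blocks are independent of $J$. Fix everything except $J$ and the tags in the blocks. Lemma 5.1, applied to the memory after the last block, bounds the remaining probability by $2s/L$. □

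### 5.3 Submodular Maximization

The next gadget converts an arbitrary graph into submodular functions. This is what lets one function serve every choice of seeds. Put $a=2^{43}-8$ and $C=2^{85}$.

**Lemma 5.5.** *Let $U$ be a finite set in which some unordered pairs are said to clash. There are monotone submodular functions $g$ and $y_O$, one $y_O$ for each clashing pair $O$, that vanish on $\emptyset$, take values in $[0,C]$, and satisfy:*

*(i) $y_O(x\mid S)\le g(x\mid S)$ for all $x$ and $S$;*

*(ii) $g(O)=y_O(O)=2a$;*

*(iii) if $X$ contains no clashing pair, and each member of $X$ clashes with both members of $O$, then $g(X)+y_O(X)\le40+(a-24)|X|$.*

*Proof.* Let $e(S)$ count the non-clashing pairs in $S$. For $x\notin S$, let $\deg_S(x)$ count the members of $S$ that do not clash with $x$. For each of the 40 scales $\nu=2^3,\dots,2^{42}$, whose sum is $a$, put $C_\nu=\nu(\nu+1)/2$ and
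$$g_\nu(S)=\begin{cases}\min\{\nu|S|-e(S),\,C_\nu\}&\text{if }|S|\le\nu,\\ C_\nu&\text{otherwise.}\end{cases}$$
Every set of size $\nu$ has value $C_\nu$. So for $x\notin S$,
$$g_\nu(x\mid S)=\min\{(\nu-\deg_S(x))_+,\ C_\nu-g_\nu(S)\}.$$
This is non-negative and non-increasing in $S$. It equals $\nu-\deg_S(x)$ when $\nu\ge2(|S|+1)$. Let $g=\sum_\nu g_\nu$, which is at most $C$.

For $x\notin O$, let $\omega(x)=8$ if $x$ clashes with both members of $O$, and $\omega(x)=48$ otherwise. Extend $\omega$ additively to sets, and define
$$y_O(S)=2a-|O\setminus S|\cdot\bigl(a-\omega(S\setminus O)\bigr)_+ .$$
The marginal value of $o\in O\setminus S$ is $(a-\omega(S\setminus O))_+$. That of $x\notin O\cup S$ is $|O\setminus S|\cdot\min\{\omega(x),(a-\omega(S\setminus O))_+\}$. Both are non-negative and non-increasing in $S$. Property (ii) is immediate.

For (i), first let $x\notin O\cup S$. Then $y_O(x\mid S)\le96$, and it is zero unless $|S\setminus O|<a/8<2^{40}$. In that case the largest scale alone gives $g(x\mid S)\ge2^{42}-|S|\ge96$.

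Next let $o\in O\setminus S$ and $j=|S\setminus O|$, so that $|S|\le j+1$. The scales below $2(|S|+1)$ sum to at most $8j$: there are none if $j\le1$, and otherwise their sum is below $4(j+2)\le8j$. The members of $S$ that do not clash with $o$ lie outside $O$ and have weight $48$. Therefore
$$g(o\mid S)\ge a-8j-40\deg_S(o)\ge a-\omega(S\setminus O).$$
Since also $g(o\mid S)\ge0$, this proves (i).

For (iii), the first member of $X$ adds $a$ to $g$, and each further member adds at most $a-40$. Also $y_O(X)\le16|X|$. □

**Theorem 5.6.** *Let $\epsilon_0=2^{-128}$. For every sufficiently large constant $k$ and all sufficiently large $n$ and $w$, there is a monotone submodular function on $n$ items with the following property. Every randomized sliding window algorithm with ratio $1/2-\epsilon_0$ under cardinality constraint $k$ uses $2^{\Omega(\min\{\log w,\sqrt{\log n}\})}$ bits, even if it knows the function.*

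*Proof.* Take $\mathcal B=\{0,1\}^d$, $L=2^d$ and $M=L^3$. Let $U$ consist of all triples $(\ell,c,u)$ with $\ell\in\mathcal B$, $c\in[L]$ and $u\in[M]^d$. Two triples *clash* if their blocks differ and their vectors agree at the first index where the blocks differ.

Slot $c$ of block $\ell$ is represented by the triple $(\ell,c,u)$ defined as follows. With $v=\ell_1\cdots\ell_{i-1}$, the entry $u_i$ is the slot's guess for $v$ if $\ell_i=0$, and is $\sigma(v)$ if $\ell_i=1$.

A key clashes with every slot of every later block. In particular, the two keys form a clashing pair. Except with probability $dL^2/M=d/L$, no guess outside the keys equals its seed. In that case no two slots after pair $J$ clash.

*The function.* Put $\tau=a-23$ and $H=\tau C$. Add a new element $Z_O$ for each clashing pair $O$. For $S\subseteq U$ and a set $\mathcal Z$ of new elements, define
$$\Phi(S\cup\mathcal Z)=\begin{cases}g(S)&\text{if }\mathcal Z=\emptyset,\\ H+y_O(S)&\text{if }\mathcal Z=\{Z_O\},\\ H+C&\text{if }|\mathcal Z|\ge2.\end{cases}$$
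By Lemma 5.5, the marginal value of an element of $U$ is non-negative and does not increase when any element is added. The marginal value of a new element is at least $H-C\ge C$ when $\mathcal Z=\emptyset$. It lies in $[0,C]$ when $|\mathcal Z|=1$, and is zero afterwards. This checks diminishing returns for every pair of elements, so $\Phi$ is monotone and submodular.

Let $\rho$ be the largest integer such that $p=\rho C/2$ satisfies $p+2\rho\le k$. We split each element into base items.

- A triple is split into $\rho$ *fragments*, named by block, slot and index. Its *activation* in a set is the fraction of its fragments present.
- Each $Z_O$ is split into its own copy of the strings of Lemma 5.2. Its activation is the value of $z$ on the strings present.

Let $f$ be the expected value of $\Phi$ on a random set that contains each element independently, with probability equal to its activation. The marginal value of a base item is the increase in one activation, times the expected gain from including the corresponding element. Both factors are non-negative and non-increasing, so $f$ is monotone and submodular. It does not depend on the stream.

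*The optimum.* Each slot presents the fragments of its triple. Let $O$ be the pair of keys, and let the tail be a path stream on the strings of $Z_O$. Put $\eta=\eta_p+(k-p-2\rho)/(4p)$. Since $k-p-2\rho\le C$, we have $\eta H\le1$ for large $k$.

The fragments of the keys and the prefixes of the path form a feasible subset of the window. Its value is at least
$$2a+(1-\eta)H\ge H+2a-1 .\tag{3}$$

*The algorithm.* Suppose $s\le\sqrt L$. By Lemma 5.4 and the bound for the path stream, the following holds with probability $1-o(1)$ as $d\to\infty$: no two slots after pair $J$ clash, and the output hits neither pair $J$ nor a prefix of the path. A valid output then consists of fragments from later blocks, decoys and null items.

Let it contain $\rho j$ fragments, where $j$ need not be an integer. The random set $X$ of activated triples has expected size $j$ and always satisfies the hypothesis of Lemma 5.5(iii). Write $\bar g=\mathbb E\,g(X)$ and $\bar y=\mathbb E\,y_O(X)$. Let $\zeta$ be the activation of $Z_O$. Lemmas 5.5(iii) and 5.2(ii) give
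$$\bar g+\bar y\le40+(\tau-1)j,\qquad \zeta\le\frac12+\frac{2-j}{2C}+\eta .$$
The number $\Gamma=H+\bar y-\bar g$ lies in $[(\tau-1)C,\tau C]$. So the value of the output is
$$\begin{aligned}\frac{H+\bar g+\bar y}2+\Bigl(\zeta-\frac12\Bigr)\Gamma&\le\frac H2+20+\frac{(\tau-1)j}2+\tau+\eta H-\frac{(\tau-1)j}2\\&\le\frac H2+a-2 .\end{aligned}$$
Since $H+2a<2^{128}$, comparison with (3) shows that the ratio is below $1/2-\epsilon_0$.

A correct algorithm therefore needs $s>2^{d/2}$. The construction uses $2^{O(d^2)}$ items and at most $kL^2$ non-null arrivals. We can thus take $d=\Omega(\min\{\log w,\sqrt{\log n}\})$. □

The function in this proof is bounded by a constant, and every non-null item has value $\Omega(1/k)$. Its spread is therefore $O(k)$, and Theorems 4.3 and 5.6 match up to the constant in the exponent when $w=n^{\Theta(1)}$.

### 5.4 The Dependence on the Length of the Filter

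**Theorem 5.7.** *There is a constant $\gamma>0$ such that the following holds for all large $n$, all $w\ge n$ and all $K$ with $\log^2n\le K\le n^\gamma$. For some filter of length $K$, every randomized algorithm that maintains a $2$-cover uses $2^{\Omega(\sqrt{\log n\log K})}$ bits.*

*Proof.* Let $b=2\lfloor K^{1/4}/2\rfloor$ and $d=\lfloor\sqrt{\gamma\log n/\log K}\rfloor\ge1$. The blocks are the concatenations of $d$ binary words of length $b$, each with exactly one zero. Thus $L=b^d$, and each block has $d$ open prefixes and fewer than $db$ closed ones. Take $M=L^5$ and $k=K$.

A base item consists of a slot, which is its name, a vector of $d$ guesses, and an *address* in $[L]$. Including tags, there are $2^{O(d^2\log K)}$ items. This is less than $n$ when $\gamma$ is small.

Draw a table of independent bits $Q(\text{slot},\text{address},v,j)$, for prefixes $v$ and $j\in[M]$, each equal to one with probability $1/(db)$. It defines a graph on the items. Items of the same block are adjacent. Now let $x$ be in an earlier block than $x'$, and let $v$ be the longest common prefix of their blocks. They are adjacent if the table has a one at the slot and address of $x'$, the prefix $v$, and the guess of $x$ for $v$. The states of the filter are the sequences of at most $K$ pairwise non-adjacent, non-null items.

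Use the tree stream with no tail. Each slot presents one item. It uses the first address whose table entries at $(v,\sigma(v))$ vanish for all closed $v$, or address $1$ if there is none. An address qualifies with probability at least $1/4$. So with probability $1-o(1)$ every slot has a qualifying address, and then the keys have no neighbors in later blocks.

Except with probability $dL^4/M=o(1)$, the seed and the guesses of non-key slots at each prefix are all distinct. Given this, the adjacencies between items of different blocks after pair $J$ read distinct table entries, none of which was used to choose an address. So $K$ of these items are pairwise non-adjacent with probability at most
$$L^{2K}\exp\Bigl(-\frac{K(K-1)}{2db}\Bigr)=o(1),$$
because $db\ln L=O(K^{1/4}\log n)=o(K)$. Fix a table for which, with probability $1-o(1)$ over the stream, the keys have no later neighbors and no such $K$ items exist.

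On such a stream, any state made of items after pair $J$ has length below $K$, and each of its prefixes accepts the keys. It therefore spans neither key. A cover must then include a state that contains an item of pair $J$. An algorithm that is told $J$ can output the first such state. By Lemma 5.4, this requires $s>\sqrt L=2^{\Omega(\sqrt{\log n\log K})}$. □

## 6 CONCLUSION

For a known objective, a filter can be moved to sliding windows with essentially no loss in its ratio. This gives the optimal ratio $1/2-\epsilon$ for submodular maximization in subpolynomial space when $k=n^{o(1)}$ and the spread is polynomial. The space needed is nevertheless more than polylogarithmic, and for large constant $k$ and sufficiently small fixed $\epsilon$ we have determined it up to a constant in the exponent.

Three questions remain. We do not know whether Theorem 4.3 can be achieved with polynomial update time. Theorem 5.7 concerns general filters, so submodular functions may allow a better dependence on $k$. Finally, our results do not determine the best ratio achievable in polylogarithmic space; they show only that it is below $1/2$.
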